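\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\textbf{Extremal Fisher Metrics: Rank-One Anisotropy and Exact Recovery}}
\author{Claude}
\date{Autonomous unpublished manuscript}
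\maketitle

\begin{abstract}
We consider convex recovery from $m$ Gaussian measurements whose covariance is the inverse of a Fisher matrix $G$. We ask which matrices of a given condition number are the best and the worst for recovery.

For every convex cone and every $m$, the gradient of the exact recovery probability with respect to $G$ has at most one negative eigenvalue. It follows that, among all matrices of condition number at most $\kappa$, the probability is minimized and maximized, respectively, at matrices of the form
\[
 I+(\kappa-1)uu^\top
 \qquad\text{and}\qquad
 \kappa I-(\kappa-1)uu^\top,
 \qquad |u|=1.
\]

For the $\ell_1$, group and nuclear norms we identify $u$. It is the normalized sign of the signal, for all $m$ at once. In particular, no correlated design is better or worse for basis pursuit than the two-level diagonal designs with the same condition number. This determines the exact range of its phase transition in every dimension.

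The proofs rest on a Urysohn inequality for the skeleta of a polyhedral cone. It shows that the Gaussian Poincar\'e bound on the covariance of a conic projection survives conditioning on the dimension of the face that is hit.
\end{abstract}

\section{Introduction}

\subsection{From diagonal profiles to extremal metrics}

A Fisher matrix $G\succ0$ defines a sensing operator $AG^{-1/2}$, where $A$ is an $m\times d$ standard Gaussian matrix. If $C$ is the closed descent cone of a convex regularizer at a signal $x^\star$, then minimizing the regularizer recovers $x^\star$ whenever the kernel of this operator meets $C$ only at the origin. Write
\[
 P_m(G;C):=\Prob\bigl(\ker(AG^{-1/2})\cap C=\{0\}\bigr).
\]
As $m$ grows, this probability passes from zero to one near the statistical dimension $\delta(G^{-1/2}C)$.

Ky \cite{ky} analyzed this model for basis pursuit and diagonal $G$, and found that anisotropy can move the transition far in either direction. In the experiments reported there, with $d=256$ and $16$ nonzero entries, the isotropic transition lies near $60$. Two diagonal matrices of condition number $16$ move it to about $22$ and about $178$.

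Fisher matrices are seldom diagonal, and they are often known only up to two-sided bounds. This suggests an extremal problem:
\begin{quote}
Among all Fisher matrices with condition number at most $\kappa$, which make recovery most likely, and which make it least likely? Can correlations move the transition further than a diagonal matrix can?
\end{quote}

One might expect an extremal matrix to split $\R^d$ into two large eigenspaces, one of helpful and one of harmful directions. We show that one of the two can always be taken to be a line. The reason is that, to first order, adding Fisher information $zz^\top$ does not hurt for any $z$ in a certain hyperplane. For basis pursuit the answer to the second question is no. The two matrices in the experiment above are the best and the worst of their condition number, for every number of measurements.

\subsection{Related work}

\noindent\textbf{Anisotropic recovery and condition numbers.}
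Amelunxen, Lotz, McCoy and Tropp \cite{almt} showed that the statistical dimension locates the transition. Sufficient sample sizes for anisotropic ensembles are given in \cite{kg,rz}, and the Lasso with a given Gaussian covariance is analyzed precisely in \cite{cmw}. The closest results that are uniform in the covariance are those of Amelunxen, Lotz and Walvin \cite[Theorem A and Corollary 1.2]{alw}. For $\cond(G)\le\kappa$ they give
\begin{equation}\label{eq:alw}
 \frac{\delta(C)}{\kappa}\le\delta(G^{-1/2}C)\le
 \min\Bigl\{\kappa\,\delta(C),\ d-\frac{d-\delta(C)}{\kappa}\Bigr\}.
\end{equation}
We sharpen \eqref{eq:alw}. Our main results concern the extremal matrices for each individual cone and the recovery probability itself. To our knowledge these have not been determined before.

\medskip
\noindent\textbf{Conic intrinsic volumes and mixed volumes.}
The numbers $1-P_m$ are Grassmann angles; see \cite{schneidercones}, and \cite{gkz} for their meaning as absorption probabilities. Takemura and Kuriki \cite{tk} expressed the conic intrinsic volumes as mixed volumes of the truncated cone and its truncated polar. Fu, Ma and Wang \cite{fmw} recently combined this with the Alexandrov--Fenchel inequality to prove log-concavity. We use the same two bodies together with a third, variable one. Computing mixed volumes through sums of gradient maps goes back to \cite{gromov,adm}. Reading such inequalities as spectral gaps is an idea of Hilbert; see \cite{colesanti,svh}.

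\medskip
\noindent\textbf{Gaussian comparison.}
Anderson \cite{anderson} showed that the Gaussian measure of a symmetric convex set decreases when the mean is shifted or the covariance is enlarged. Paouris and Pivovarov \cite{pp} showed that linear contractions decrease Euclidean intrinsic volumes. Theorem~\ref{thm:comparison} is a conic counterpart of these results. The unconditional Poincar\'e inequality and the chaos expansion of a conic projection are established tools \cite{gnp,kabluchko}. They suffice for the statements about statistical dimension in Section~\ref{sec:extremal}. The statements about recovery probabilities use the conditional inequality of Section~\ref{sec:skeleton}.

\subsection{Main contributions}

\begin{enumerate}
\item \textbf{One exceptional direction.}
For every cone, every $m$ and every $G$, the matrix $\nabla_GP_m(G;C)$ is positive semidefinite on a hyperplane (Theorem~\ref{thm:signature}).

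\item \textbf{Rank-one extremal metrics.}
On any order interval $G_-\preceq G\preceq G_+$, the extreme recovery probabilities are attained at rank-one perturbations of the endpoints. Under a condition-number constraint, the problem reduces to the choice of a unit vector (Theorem~\ref{thm:rankone}).

\item \textbf{Explicit extremals for standard regularizers.}
For the $\ell_1$, group and nuclear norms we solve the problem completely (Theorem~\ref{thm:sandwich} and Corollary~\ref{cor:axial}). Corollary~\ref{cor:bp} gives the resulting range of the basis pursuit transition.

\item \textbf{Sharp distortion of the statistical dimension.}
The ratio $\delta/(d-\delta)$ changes by a factor of at most $\cond(G)$, and no smaller dimension-free factor is possible (Proposition~\ref{prop:odds}).
\end{enumerate}

\section{Recovery Probabilities and Their First Variation}

\subsection{Definitions and basic properties}

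Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, $g\sim N(0,I_d)$, and $\cond(G)=\lambda_{\max}(G)/\lambda_{\min}(G)$. A \emph{cone} means a closed convex cone in $\R^d$ that is not a linear subspace. For a subspace, the quantities below do not depend on $G$. We write $C^\circ$ for the polar cone and $\Pi_T$ for the metric projection onto a closed convex set $T$. Every $x$ has the orthogonal decomposition
\[
 x=p+q,\qquad p=\Pi_Cx,\qquad q=\Pi_{C^\circ}x.
\]
Inside an expectation, $p$ and $q$ are evaluated at $x=g$. Thus $\delta(C)=\E|p|^2$. We put $\delta_G(C):=\delta(G^{-1/2}C)$.

Both $P_m(G;C)$ and $\delta_G(C)$ are unchanged when $G$ is multiplied by a positive scalar. Moreover, $P_m(G;C)=P_m(I;JC)$ for any square matrix $J$ with $J^\top J=G^{-1}$. For a polyhedral regularizer, such as the $\ell_1$ norm, $P_m$ is exactly the probability that $x^\star$ is the unique minimizer.

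Suppose that $C$ is polyhedral. For a face $F$, let $\pi_F$ be the orthogonal projector onto its span, and let $N_F=C^\circ\cap F^\perp$. The sets $\relint F+N_F$ partition $\R^d$, and $p=\pi_Fx$ on the set indexed by $F$. Inside an expectation, $F$ is the face containing $\Pi_Cg$ in its relative interior. The conic intrinsic volumes are
\[
 v_j(C)=\Prob(\dim F=j),\qquad 0\le j\le d.
\]

A general cone has a \emph{polyhedral approximation}, that is, an increasing sequence of polyhedral cones $C_n$ whose union is dense in $C$. If $J_n\to J$ with $J$ invertible, then $\Pi_{J_nC_n}\to\Pi_{JC}$ pointwise. The $v_j$ extend to all cones by continuity. We use the following standard identities \cite[Section 5]{almt}, \cite{schneidercones}:
\[
 v_j(C^\circ)=v_{d-j}(C),\qquad
 \sum_{j\text{ even}}v_j=\sum_{j\text{ odd}}v_j=\frac12,\qquad
 \delta(C)=\sum_jjv_j,
\]
and the Crofton formula
\begin{equation}\label{eq:crofton}
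 1-P_m(I;C)=2\bigl(v_{m+1}(C)+v_{m+3}(C)+\cdots\bigr),\qquad 0\le m\le d.
\end{equation}
Terms with an index outside $\{0,\dots,d\}$ are zero. Since $(G^{-1/2}C)^\circ=G^{1/2}C^\circ$, these identities give
\begin{align}
 P_m(G;C)+P_{d-m}(G^{-1};C^\circ)&=1,\label{eq:duality}\\
 \delta_G(C)+\frac12&=\sum_{m=0}^{d-1}\bigl(1-P_m(G;C)\bigr).\label{eq:sum}
\end{align}

\subsection{Face moments}

For $s>0$, define the measure
\[
 d\omega_s(x)=(2\pi)^{-d/2}\exp\Bigl(-\frac{|p|^2}{2s^2}-\frac{|q|^2}{2}\Bigr)\,dx.
\]

\begin{lemma}[Face moments]\label{lem:moments}
For every cone $C$ there are vectors $b_j=b_j(C)$ and symmetric traceless matrices $M_j=M_j(C)$, $0\le j\le d$, such that
\begin{equation}\label{eq:generating}
 \int d\omega_s=\sum_js^jv_j,\qquad
 \int p\,d\omega_s=\sum_js^{j+1}b_j,\qquad
 \int pq^\top d\omega_s=\sum_js^{j+1}M_j.
\end{equation}
The coefficients are continuous under pointwise convergence of the projections. If $C$ is polyhedral, then $b_j=\E[p\,\mathbf 1_{\dim F=j}]$, $M_j=\E[pq^\top\mathbf 1_{\dim F=j}]$, and
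\begin{equation}\label{eq:shift}
 M_{j-1}=\E\bigl[(\pi_F-pp^\top)\mathbf 1_{\dim F=j}\bigr],\qquad1\le j\le d.
\end{equation}
\end{lemma}

\begin{proof}
Let $C$ be polyhedral. The substitution $p\mapsto sp$ on each set $\relint F+N_F$ proves \eqref{eq:generating} with the stated coefficients. The gradients of $|p|^2/2$ and $|q|^2/2$ are $p$ and $q$, and $p$ is Lipschitz with derivative $\pi_F$ almost everywhere. Integration by parts gives
\[
 \int\pi_F\,d\omega_s=\int p\,(s^{-2}p+q)^\top d\omega_s.
\]
Comparing coefficients of $s^j$ proves \eqref{eq:shift}. Together with $M_d=0$, this shows that every $M_j$ is symmetric. The trace vanishes because $p\perp q$.

For fixed $s$, the density of $\omega_s$ is at most $e^{-c|x|^2}$, with $c>0$ independent of the cone. Hence the integrals in \eqref{eq:generating} converge when the projections converge pointwise. A pointwise limit of polynomials of bounded degree is a polynomial, and the coefficients converge. This proves the general case and the continuity.
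\end{proof}

\subsection{The first variation}

The next formula is of Schl\"afli type. We include a direct proof. Gradients are taken in the space of symmetric matrices with the trace inner product.

\begin{proposition}[Gradient of the recovery probability]\label{prop:gradient}
For every cone $C$ and $0\le m\le d$, the function $G\mapsto P_m(G;C)$ is continuously differentiable on $\{G\succ0\}$, and
\begin{equation}\label{eq:gradient}
 \nabla_GP_m(G;C)=G^{-1/2}\,M_m(G^{-1/2}C)\,G^{-1/2}.
\end{equation}
Consequently, with $p,q$ the projections for the cone $G^{-1/2}C$,
\begin{equation}\label{eq:graddelta}
 -\nabla_G\,\delta_G(C)=G^{-1/2}\,\E[pq^\top]\,G^{-1/2}.
\end{equation}
\end{proposition}

\begin{proof}
For invertible $J$, the minimum in
\[
 |\Pi_{(JC)^\circ}x|^2=\min_{y\in C}|x-Jy|^2
\]
is attained at a unique point, which depends continuously on $J$. By the envelope theorem the minimum is continuously differentiable in $J$. Its derivative is $O(|x|^2)$, locally uniformly in $J$. So the first integral in \eqref{eq:generating} may be differentiated under the integral sign, and each $v_j(JC)$ is continuously differentiable.

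Take $J=I+tH$ with $H$ symmetric. At $t=0$, the derivative of $|q|^2/2$ is $-\ip q{Hp}$. That of $|p|^2/2=(|x|^2-|q|^2)/2$ is $\ip q{Hp}$. Therefore
\[
 \sum_js^j\dot v_j=(1-s^{-2})\sum_js^{j+1}\Tr(HM_j),
\]
which means that $\dot v_j=\Tr\bigl(H(M_{j-1}-M_{j+1})\bigr)$. The derivative of \eqref{eq:crofton} telescopes:
\[
 \frac{d}{dt}\Big|_{t=0}P_m\bigl(I;(I+tH)C\bigr)=-2\Tr\bigl(HM_m(C)\bigr).
\]
Now apply this to the cone $G^{-1/2}C$. The function being differentiated is then $P_m(G_t;C)$, where $G_t=G^{1/2}(I+tH)^{-2}G^{1/2}$. Since $\dot G_0=-2G^{1/2}HG^{1/2}$, we obtain \eqref{eq:gradient}. Finally, \eqref{eq:graddelta} follows from \eqref{eq:sum} and from \eqref{eq:generating} at $s=1$.
\end{proof}

\section{Inequalities on the Skeleton of a Cone}\label{sec:skeleton}

Formulas \eqref{eq:shift} and \eqref{eq:gradient} lead us to compare $pp^\top$ with $\pi_F$ on the event $\{\dim F=j\}$. This event is a union of many cones and is in general not convex. The Poincar\'e inequality on each face separately does not control the variance between faces. We control it through mixed volumes.

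\subsection{A Urysohn inequality}

Let $C$ be polyhedral and $j\ge1$. Let $\mathcal S_j$ be the union of the sets $F\cap\Sph$ over the $j$-dimensional faces, and define a measure on it by
\[
 \nu_j=\sum_{\dim F=j}\vol_{d-j}(N_F\cap B_2^d)\;\mathcal H^{j-1}|_{F\cap\Sph}.
\]
Here $\mathcal H^{j-1}$ is Hausdorff measure and $\vol_0(\{0\})=1$. If $C$ has a $j$-dimensional face, let $\mu_j$ be the normalization of $\nu_j$ to a probability measure. The weight of $F$ is proportional to the Gaussian measure of $N_F$ in its span. Hence, conditionally on $\dim F=j$, the direction $p/|p|$ has law $\mu_j$, and $|p|$ is an independent $\chi_j$ variable.

For a compact convex set $T$ containing $0$, write $h_T(u)=\max_{y\in T}\ip uy$ and $\rho_T(u)=\max\{r\ge0:ru\in T\}$.

\begin{theorem}[Urysohn inequality on a skeleton]\label{thm:urysohn}
Let $C$ be a polyhedral cone with a face of dimension $j\ge1$. For every compact convex set $T$ with $0\in T\subset C$,
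\[
 \Bigl(\int\rho_T^{\,j}\,d\mu_j\Bigr)^{1/j}\le\int h_T\,d\mu_j.
\]
\end{theorem}

\begin{proof}
Put $K_+=C\cap B_2^d$ and $K_-=C^\circ\cap B_2^d$. Let $V$ denote mixed volume, with brackets for repeated arguments. The iterated Alexandrov--Fenchel inequality \cite[Sections 7.3--7.4]{schneider} states that
\begin{equation}\label{eq:af}
\begin{split}
 &V(T,K_+[j-1],K_-[d-j])^j\\
 &\qquad\ge V(T[j],K_-[d-j])\;V(K_+[j],K_-[d-j])^{j-1}.
\end{split}
\end{equation}
We compute two of these mixed volumes and bound the third from below.

\medskip
\noindent\emph{Step 1: one copy of $T$.}
For $s,t>0$, as in \cite{tk},
\[
 \Omega:=sK_++tK_-=\{x:|p|\le s,\ |q|\le t\}.
\]
Indeed, one inclusion follows from $x=p+q$. The other follows from $|p|=\operatorname{dist}(x,C^\circ)$ and $|q|=\operatorname{dist}(x,C)$. The body $\Omega$ has nonempty interior. With $n(x)$ its almost everywhere unique outer unit normal,
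\[
 d\,V(T,\Omega[d-1])=\int_{\partial\Omega}h_T(n(x))\,d\mathcal H^{d-1}(x).
\]
At a boundary point with $|q|=t$, the vector $q/t$ is an outer normal. It lies in $C^\circ$, where $h_T$ vanishes. The rest of the boundary is the disjoint union, over nonzero faces, of the orthogonal products
\[
 (\relint F\cap s\Sph)+\{y\in N_F:|y|<t\},
\]
and there $p/s$ is an outer normal. Hence
\[
 d\,V(T,\Omega[d-1])=\sum_{i=1}^ds^{i-1}t^{d-i}\int h_T\,d\nu_i.
\]
Expand the left side by multilinearity and use $d\binom{d-1}{j-1}=j\binom dj$. This gives
\begin{equation}\label{eq:onecopy}
 j\binom djV(T,K_+[j-1],K_-[d-j])=\int h_T\,d\nu_j.
\end{equation}
The choice $T=K_+$ recovers the formula of \cite{tk}:
\begin{equation}\label{eq:nocopy}
 j\binom djV(K_+[j],K_-[d-j])=\nu_j(\mathcal S_j).
\end{equation}

\medskip
\noindent\emph{Step 2: $j$ copies of $T$.}
The map $\Pi_T$ is the gradient of the convex function $x\mapsto\max_{y\in T}(\ip xy-|y|^2/2)$, which differs from $h_T$ by a bounded function. Thus the Lipschitz map $s\Pi_T+t\Pi_{K_-}$ is the gradient of a convex function $\psi$ for which $\psi-h_{sT+tK_-}$ is bounded.

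The image of $\nabla\psi$ lies in $sT+tK_-$. It contains every interior point $y$ of this set, because $\psi-\ip y\cdot$ is then coercive. The preimage of $y$ is the subdifferential of the Legendre transform $\psi^*$ at $y$, which is a single point for almost every such $y$. The area formula gives
\begin{equation}\label{eq:area}
 \vol_d(sT+tK_-)=\int_{\R^d}\det\bigl(s\nabla\Pi_T+t\nabla\Pi_{K_-}\bigr)\,dx.
\end{equation}
Both derivatives are symmetric and positive semidefinite almost everywhere. So the integrand is a polynomial in $s,t$ with nonnegative coefficients.

For each $j$-dimensional face $F$ with $\dim(T\cap F)=j$, consider the set
\[
 \relint(T\cap F)+\relint(N_F\cap B_2^d).
\]
These sets are open and pairwise disjoint. On the set indexed by $F$ we have $\Pi_Cx\in T\subset C$ and $\Pi_{C^\circ}x\in K_-\subset C^\circ$. Therefore $\Pi_T=\pi_F$ and $\Pi_{K_-}=I-\pi_F$ there, and the integrand equals $s^jt^{d-j}$. Comparing coefficients of $s^jt^{d-j}$ in \eqref{eq:area}, and then using polar coordinates, we obtain
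\begin{equation}\label{eq:jcopies}
\begin{split}
 j\binom djV(T[j],K_-[d-j])
 &\ge j\sum_{\dim F=j}\vol_j(T\cap F)\vol_{d-j}(N_F\cap B_2^d)\\
 &=\int\rho_T^{\,j}\,d\nu_j.
\end{split}
\end{equation}
Substituting \eqref{eq:onecopy}, \eqref{eq:nocopy} and \eqref{eq:jcopies} into \eqref{eq:af} proves the theorem.
\end{proof}

\subsection{A conditional Poincar\'e inequality}

Equality holds in Theorem~\ref{thm:urysohn} when $\rho_T=h_T=1$ on the skeleton. We expand to second order around this case.

\begin{theorem}[Conditional covariance bound]\label{thm:poincare}
If a polyhedral cone $C$ has a face of dimension $j\ge1$, then
\begin{equation}\label{eq:condcov}
 \Cov(\Pi_Cg\mid\dim F=j)\preceq\E[\pi_F\mid\dim F=j].
\end{equation}
Consequently, for every cone $C$, polyhedral or not, and $0\le m\le d-1$,
\begin{equation}\label{eq:hyperplane}
 z^\top M_m(C)z\ge0\qquad\text{whenever }z\perp b_{m+1}(C).
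\end{equation}
\end{theorem}

\begin{proof}
Fix a unit vector $z$. Put $c=\int\ip zu\,d\mu_j(u)$ and $f(u)=\ip zu-c$, so that $|f|\le2$ on the sphere. For $0<\varepsilon<1/6$, let
\[
 T_\varepsilon=\operatorname{conv}\bigl(\{0\}\cup\{(1+\varepsilon f(w))w:w\in\mathcal S_j\}\bigr)\subset C.
\]
Then $\rho_{T_\varepsilon}\ge1+\varepsilon f$ on $\mathcal S_j$. Since $f$ has mean zero,
\begin{equation}\label{eq:radial}
 \Bigl(\int\rho_{T_\varepsilon}^{\,j}d\mu_j\Bigr)^{1/j}
 \ge1+\frac{j-1}2\,\varepsilon^2\int f^2d\mu_j+O(\varepsilon^3).
\end{equation}
For $u\in\mathcal S_j$, the identity $\ip uw=1-|w-u|^2/2$ gives $h_{T_\varepsilon}(u)=1+\varepsilon f(u)+r_\varepsilon(u)$, where
\[
 r_\varepsilon(u)=\max_{w\in\mathcal S_j}
 \Bigl\{\varepsilon\ip z{w-u}-\frac{1+\varepsilon f(w)}2|w-u|^2\Bigr\}.
\]
We have $0\le r_\varepsilon\le\varepsilon^2$, and every maximizer satisfies $|w-u|\le3\varepsilon$.

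Almost every $u$ lies in the relative interior of a $j$-dimensional face $F$, and so has positive distance from all other $j$-dimensional faces. For small $\varepsilon$, the maximizers therefore lie in $F$. Put $z_u=\pi_Fz-\ip zu u$. For $w\in F\cap\Sph$,
\[
 \ip z{w-u}=\ip{z_u}{w-u}-\tfrac12\ip zu|w-u|^2.
\]
Hence $r_\varepsilon(u)\le\varepsilon^2|z_u|^2/(2-6\varepsilon)$ for all small $\varepsilon$. Combine Theorem~\ref{thm:urysohn} with \eqref{eq:radial}, and apply the reverse Fatou lemma to $r_\varepsilon/\varepsilon^2\le1$. This yields
\[
 (j-1)\int f^2d\mu_j\le\int|z_u|^2d\mu_j=\int\bigl(|\pi_Fz|^2-\ip zu^2\bigr)d\mu_j,
\]
or equivalently
\begin{equation}\label{eq:spherical}
 j\int\ip zu^2d\mu_j-(j-1)c^2\le\int|\pi_Fz|^2d\mu_j.
\end{equation}
Conditionally on $\dim F=j$, the variance of $\ip zp$ is $j\int\ip zu^2d\mu_j-(\E\chi_j)^2c^2$. Since $\operatorname{Var}\chi_j\le1$, we have $(\E\chi_j)^2\ge j-1$. Thus \eqref{eq:spherical} implies \eqref{eq:condcov}.

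By \eqref{eq:shift} and \eqref{eq:condcov}, every polyhedral cone satisfies
\[
 v_jM_{j-1}+b_jb_j^\top\succeq0,\qquad\|M_{j-1}\|_{\mathrm{op}}\le jv_j,\qquad1\le j\le d.
\]
Both inequalities pass to general cones by Lemma~\ref{lem:moments}. Take $j=m+1$. The first inequality gives \eqref{eq:hyperplane} when $v_j>0$, and the second gives it when $v_j=0$.
\end{proof}

\section{Rank-One Extremal Metrics}\label{sec:extremal}

In this section $C$ is any cone. We let $\Phi(G)$ denote either $P_m(G;C)$, for a fixed $0\le m\le d-1$, or $-\delta_G(C)$. In both cases a larger value is better for recovery.

\subsection{One exceptional direction}

\begin{theorem}[Signature of the gradient]\label{thm:signature}
For every $G\succ0$, the matrix $\nabla\Phi(G)$ is positive semidefinite on a hyperplane. It either vanishes or has exactly one negative eigenvalue.
\end{theorem}

\begin{proof}
Congruence preserves inertia. By Proposition~\ref{prop:gradient}, it therefore suffices to prove both assertions for the matrices $M_m$ and $\E[pq^\top]$ of an arbitrary cone.

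For $M_m$, the first assertion is \eqref{eq:hyperplane}. For the other matrix, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
 \E[pq^\top]=\E[\nabla\Pi_C(g)]-\E[pp^\top].
\end{equation}
Since $0\preceq\nabla\Pi_C\preceq I$, the Gaussian Poincar\'e inequality gives
\[
 \Cov(p)\preceq\E[(\nabla\Pi_C)^2]\preceq\E[\nabla\Pi_C].
\]
So \eqref{eq:stein} is positive semidefinite on the orthogonal complement of $\E p$. Finally, both matrices are traceless, and a nonzero traceless symmetric matrix has a negative eigenvalue.
\end{proof}

\subsection{The extremal problem}

\begin{theorem}[Rank-one extremal metrics]\label{thm:rankone}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textup{(Order intervals)} Let $0\prec G_-\preceq G_+$. On the set $\{G_-\preceq G\preceq G_+\}$, the function $\Phi$ attains its minimum at a matrix of the form $G_-+yy^\top$, and its maximum at a matrix of the form $G_+-yy^\top$.
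\item \textup{(Condition numbers)} For every $\kappa\ge1$,
\begin{align*}
 \min_{\cond(G)\le\kappa}\Phi(G)&=\min_{|u|=1}\Phi\bigl(I+(\kappa-1)uu^\top\bigr),\\
 \max_{\cond(G)\le\kappa}\Phi(G)&=\max_{|u|=1}\Phi\bigl(\kappa I-(\kappa-1)uu^\top\bigr).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $\varepsilon>0$, let $G_\varepsilon$ minimize $\Phi(G)+\varepsilon\Tr G$ on the compact interval. Suppose that $G_\varepsilon-G_-$ has rank at least two. By Theorem~\ref{thm:signature}, its range contains a vector $z\ne0$ with $z^\top\nabla\Phi(G_\varepsilon)z\ge0$. The matrix $G_\varepsilon-tzz^\top$ lies in the interval for small $t>0$. The derivative of the objective along this path is at most $-\varepsilon|z|^2$ at $t=0$, a contradiction.

Hence $G_\varepsilon-G_-$ has rank at most one. Any limit point of $G_\varepsilon$ as $\varepsilon\to0$ is a minimizer of $\Phi$ of the required form. For the maximum, maximize the same objective, choose $z$ in the range of $G_+-G_\varepsilon$, and use the path $G_\varepsilon+tzz^\top$.

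\medskip
(ii) First let $C$ be polyhedral. We claim that $\Phi$ is either constant or has no critical point. Put $\ell=\dim(C\cap-C)$. If $m\ge\dim C$, then $P_m\equiv1$. If $m\le\ell$, then $P_m\equiv0$, because $C$ contains half of a subspace of dimension $\ell+1$. In both cases $M_m=0$ for every invertible image of $C$.

Suppose that $\ell<m<\dim C$, and choose $y\in\relint C^\circ$ and $z\in\relint C$. Then
\[
 y^\top M_m(C)z=\E\bigl[\ip yp\ip zq\,\mathbf 1_{\dim F=m}\bigr].
\]
Both inner products are nonpositive. The first vanishes only if $p\in C\cap-C$, and the second only if $q\perp C$. On the event $\{\dim F=m\}$, which has positive probability, almost surely neither occurs. So $y^\top M_mz>0$. Thus $M_m\ne0$, and also $\sum_iM_i\ne0$ whenever some such $m$ exists. The same argument applies to every cone $G^{-1/2}C$, and the claim follows from Proposition~\ref{prop:gradient}.

If $\Phi$ is constant there is nothing to prove. Otherwise, scale invariance and part (i) for the interval $[I,\kappa I]$ give a minimizer $I+tuu^\top$ with $|u|=1$ and $0\le t\le\kappa-1$. If $t<\kappa-1$, this matrix is an interior point of $\{\cond(G)\le\kappa\}$, and hence a critical point. Therefore $t=\kappa-1$. The maximum is treated in the same way.

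For a general cone, take a polyhedral approximation $(C_n)$, with corresponding functions $\Phi_n$. Given $G$ with $\cond(G)\le\kappa$, there are unit vectors $u_n,u_n'$ such that
\[
 \Phi_n\bigl(I+(\kappa-1)u_nu_n^\top\bigr)\le\Phi_n(G)\le\Phi_n\bigl(\kappa I-(\kappa-1)u_n'(u_n')^\top\bigr).
\]
Pass to a subsequence along which $u_n$ and $u'_n$ converge, and use the continuity in Lemma~\ref{lem:moments}.
\end{proof}

\begin{remark}[Scope]
The theorem gives the existence of rank-one extremals. Other extremals may exist, as Corollary~\ref{cor:axial} shows. For a general cone we do not identify $u$, and we do not claim that it is independent of $m$. Section~\ref{sec:axial} settles both points for the standard regularizers.
\end{remark}

\subsection{Sharp distortion of the statistical dimension}

The first variation also gives a bound that depends on the cone only through $\delta(C)$.

\begin{proposition}[Distortion bound]\label{prop:odds}
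For every cone $C$ and every $G\succ0$ with $\cond(G)\le\kappa$,
\[
 \frac1\kappa\cdot\frac{\delta(C)}{d-\delta(C)}
 \le\frac{\delta_G(C)}{d-\delta_G(C)}
 \le\kappa\cdot\frac{\delta(C)}{d-\delta(C)}.
\]
\end{proposition}

\begin{proof}
Rescale so that $G=e^{-H}$ with $0\preceq H\preceq(\log\kappa)I$. Let $\delta_t$ be the statistical dimension of $e^{tH/2}C$, and let $p,q$ refer to this cone. By \eqref{eq:graddelta}, $\dot\delta_t=\Tr(H\,\E[pq^\top])$.

The matrix $D=\E[pg^\top]=\E[\nabla p]$ is symmetric and has trace $\delta_t$. Also,
\[
 \E[pp^\top]-D^2=\E[(p-Dg)(p-Dg)^\top]\succeq0.
\]
Hence $\E[pq^\top]\preceq D-D^2$. The last matrix is positive semidefinite because $0\preceq D\preceq I$. Therefore
\[
 \dot\delta_t\le(\log\kappa)\Tr(D-D^2)\le(\log\kappa)\,\delta_t(1-\delta_t/d).
\]
So the derivative of $\log\bigl(\delta_t/(d-\delta_t)\bigr)$ is at most $\log\kappa$. Integrating over $[0,1]$ gives the upper bound. The lower bound is the upper bound for the matrix $G^{-1}$ and the cone $G^{-1/2}C$.
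\end{proof}

\begin{remark}[Sharpness]
For $\kappa>1$ the proposition is strictly stronger than each bound in \eqref{eq:alw}. A circular cone with axis $e$ and half-angle $\beta$ has $\delta=d\sin^2\beta+O(1)$ \cite{almt}. The metrics $I+(\kappa^{\pm1}-1)ee^\top$ multiply $\tan^2\beta$ by $\kappa^{\pm1}$. Both bounds are therefore asymptotically attained as $d\to\infty$, for every limiting value of $\delta(C)/d$ in $(0,1)$.
\end{remark}

\section{Explicit Extremals for Standard Regularizers}\label{sec:axial}

\subsection{A Gaussian comparison theorem}

When the cone has a symmetry, \eqref{eq:hyperplane} tells us where the exceptional direction lies. Let $K\subset\R^n$ be a convex body with $K=-K$ and nonempty interior. For $\Sigma\succ0$, let $X_\Sigma$ be an $m\times n$ matrix with independent $N(0,\Sigma)$ rows, and let $\xi\sim N(0,I_m)$ be independent of it.

\begin{theorem}[Monotonicity of absorption probabilities]\label{thm:comparison}
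If $0\prec\Sigma_1\preceq\Sigma_2$, then for every $m\ge1$,
\[
 \Prob(\xi\in X_{\Sigma_1}K)\le\Prob(\xi\in X_{\Sigma_2}K).
\]
\end{theorem}

\begin{proof}
Both sides vanish if $m>n$, so let $m\le n$. Consider the cone
\[
 C_K=\{t(-1,y):t\ge0,\ y\in K\}\subset\R\times\R^n.
\]
By the definition of $P_m$,
\begin{equation}\label{eq:absorption}
 \Prob(\xi\in X_\Sigma K)=1-P_m(1\oplus\Sigma^{-1};C_K).
\end{equation}
For any $G=1\oplus W$, the cone $G^{-1/2}C_K$ is invariant under $(t,y)\mapsto(t,-y)$. By \eqref{eq:generating}, its vector $b_{m+1}$ is fixed by this orthogonal map, and so lies on the first axis. Now \eqref{eq:hyperplane} and \eqref{eq:gradient} show that $\nabla_GP_m$ is positive semidefinite on $\{0\}\times\R^n$. Thus $P_m(1\oplus W;C_K)$ is nondecreasing along the segment from $W=\Sigma_2^{-1}$ to $W=\Sigma_1^{-1}$.
\end{proof}

\begin{remark}[Special cases]
The case $m=1$ follows from Anderson's covariance inequality. Replacing $K$ by $\eta K$, dividing by $\eta^m$ and letting $\eta\to0$ shows that $\E\vol_m(X_\Sigma K)$ is monotone. This is the theorem of \cite{pp} for symmetric bodies. Unlike that limit, Theorem~\ref{thm:comparison} fails without symmetry. For $m=1$, $K=\{1\}\times[-1,1]$ and $\Sigma=\operatorname{diag}(\sigma^2,1)$, the probability strictly decreases in $\sigma$. The failure persists if $K$ is slightly thickened.
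\end{remark}

\subsection{Axial cones}

\begin{definition}[Axial cone]
Let $e$ be a unit vector, let $E\subset e^\perp$ be a nonzero subspace with orthogonal projector $\pi_E$, and let $N$ be a norm on $E$. The corresponding \emph{axial cone} is
\[
 C=\{h\in\R^d:\ip eh+N(\pi_Eh)\le0\}.
\]
\end{definition}

The closed descent cone of a norm at a nonzero point is the set where its directional derivative is nonpositive. This gives the following axial cones.
\begin{itemize}
\item For the $\ell_1$ norm at a vector with support $S$, where $|S|=k<d$, take $e=\operatorname{sign}(x^\star)/\sqrt k$, $E=\R^{S^c}$ and $N=\|\cdot\|_1/\sqrt k$.
\item For a sum of Euclidean norms over a partition into groups, with $k$ active groups and at least one inactive group, take $e$ to be the blockwise normalization of $x^\star$ divided by $\sqrt k$. The space $E$ consists of the inactive groups, and $N$ is the group norm divided by $\sqrt k$.
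\item For the nuclear norm at a rank-deficient matrix of rank $r$, with compact singular value decomposition $U\Lambda V^\top$, take $e=UV^\top/\sqrt r$, $E=\{H:U^\top H=0,\ HV=0\}$ and $N=\|\cdot\|_*/\sqrt r$.
\end{itemize}

For an axial cone and a positive definite operator $W$ on $E$, put
\[
 Q_m(W):=P_m(I_{E^\perp}\oplus W;C).
\]

\begin{theorem}[Two-sided comparison]\label{thm:sandwich}
Let $C$ be axial and $m\ge0$. Then $Q_m$ is nondecreasing in the positive semidefinite order. Moreover, let $G\succ0$, and write its compression to $\R e\oplus E$ as
\[
 G'=\begin{pmatrix}\alpha&c^\top\\c&G_E\end{pmatrix}.
\]
Then
\begin{equation}\label{eq:sandwich}
 Q_m\Bigl(\frac{G_E-cc^\top/\alpha}{\alpha}\Bigr)
 \le P_m(G;C)\le
 Q_m\Bigl(\frac{G_E}{\alpha-c^\top G_E^{-1}c}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $K$ be the unit ball of $N$, let $L=(\R e\oplus E)^\perp$, and put $\ell=\dim L$. Then $C=L\oplus C_K$. All the probabilities equal zero if $m\le\ell$, and one if $m\ge d$. Assume that $\ell<m<d$, and let $X=AG^{-1/2}$.

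\medskip
\noindent\emph{Step 1: removing $L$.}
Split $X$ into its restrictions $X_L$ and $X'$ to $L$ and $L^\perp$. Gaussian regression gives $X'=X_LB+\widetilde X$, where $B$ is deterministic and $\widetilde X$ is independent of $X_L$, with independent $N(0,(G')^{-1})$ rows. Almost surely $X_L$ is injective. So $\ker X$ meets $C\setminus\{0\}$ exactly when $\widetilde Xh\in\operatorname{range}(X_L)$ for some nonzero $h\in C_K$. Conditionally on $X_L$, projecting onto the orthogonal complement of this range leaves $m-\ell$ independent rows with the same law. Hence
\[
 P_m(G;C)=P_{m-\ell}(G';C_K).
\]
We may therefore assume that $L=\{0\}$ and $G=G'$. The monotonicity of $Q_m$ is then Theorem~\ref{thm:comparison} combined with \eqref{eq:absorption}.

\medskip
\noindent\emph{Step 2: the lower bound.}
The restriction $X_E$ of $X$ to $E$ has row covariance $\Sigma=(G_E-cc^\top/\alpha)^{-1}$. The remaining column is
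\[
 Xe=\alpha^{-1/2}\xi-X_Ec/\alpha,
\]
with $\xi$ standard Gaussian and independent of $X_E$. The kernel meets $C\setminus\{0\}$ exactly when $Xe\in X_EK$, that is, when
\[
 \xi\in\sqrt\alpha\,X_EK+X_Ec/\sqrt\alpha.
\]
Anderson's inequality \cite{anderson} states that translating an origin-symmetric convex set cannot increase its standard Gaussian measure. Applying it conditionally on $X_E$, and then using \eqref{eq:absorption}, gives
\[
 1-P_m(G;C)\le\Prob(\xi\in\sqrt\alpha\,X_EK)=1-Q_m\bigl((\alpha\Sigma)^{-1}\bigr).
\]

\medskip
\noindent\emph{Step 3: the upper bound.}
The polar $C^\circ$ is axial, with axis $-e$ and the dual norm of $N$. Put $\beta=\alpha-c^\top G_E^{-1}c$. By block inversion, $e^\top G^{-1}e=1/\beta$, and the Schur complement of this entry in $G^{-1}$ is $G_E^{-1}$. Step~2 gives
\[
 P_{d-m}(G^{-1};C^\circ)\ge P_{d-m}(1\oplus\beta G_E^{-1};C^\circ).
\]
Applying \eqref{eq:duality} to both sides yields $P_m(G;C)\le Q_m(G_E/\beta)$.
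\end{proof}

\begin{corollary}[Best and worst metrics]\label{cor:axial}
Let $C$ be axial and $\cond(G)\le\kappa$. Then, simultaneously for all $m$,
\[
 P_m\bigl(I+(\kappa-1)ee^\top;C\bigr)\le P_m(G;C)\le P_m\bigl(\kappa I-(\kappa-1)ee^\top;C\bigr).
\]
The lower bound is also attained by $\kappa I_{E^\perp}\oplus I_E$, and the upper bound by $I_{E^\perp}\oplus\kappa I_E$.
\end{corollary}

\begin{proof}
Rescale so that $I\preceq G\preceq\kappa I$. Compressions and Schur complements preserve these two bounds. So both arguments of $Q_m$ in \eqref{eq:sandwich} lie between $\kappa^{-1}I_E$ and $\kappa I_E$, and
\[
 Q_m(\kappa^{-1}I_E)\le P_m(G;C)\le Q_m(\kappa I_E).
\]
Each of the four listed matrices has $c=0$. In that case \eqref{eq:sandwich} gives $P_m=Q_m(G_E/\alpha)$, which is the required endpoint.
\end{proof}

\subsection{The range of the basis pursuit transition}

For $1\le k<d$ and $t>0$, with independent standard normal variables $g_i$, define
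\begin{align*}
 \Delta(t)&=k-1+\E\min_{\tau\ge0}\Bigl[(g_0-\tau\sqrt{tk})^2+\sum_{i=1}^{d-k}(|g_i|-\tau)_+^2\Bigr],\\
 U(t)&=\inf_{\tau\ge0}\Bigl[k(1+t\tau^2)+(d-k)\,\E(|g_1|-\tau)_+^2\Bigr].
\end{align*}

\begin{corollary}[Extremal transitions]\label{cor:bp}
Let $C$ be the $\ell_1$ descent cone at a vector with exactly $k$ nonzero entries. Then
\[
 \max_{\cond(G)\le\kappa}\delta_G(C)=\Delta(\kappa),\qquad
 \min_{\cond(G)\le\kappa}\delta_G(C)=\Delta(1/\kappa).
\]
For every $t>0$,
\begin{equation}\label{eq:ky}
 U(t)-2\sqrt{1+\frac{d-k}{tk}}\le\Delta(t)\le U(t).
\end{equation}
In particular, if $d\to\infty$ and $k/d\to\rho\in(0,1)$ with $\kappa$ fixed, the largest and smallest values of $\delta_G(C)/d$ converge to
\[
 \inf_{\tau\ge0}\Bigl[\rho(1+\kappa^{\pm1}\tau^2)+(1-\rho)\,\E(|g_1|-\tau)_+^2\Bigr].
\]
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:axial} and \eqref{eq:sum}, the extremes are attained at $G=tI_S\oplus I_{S^c}$ with $t=\kappa^{\pm1}$. For this $G$, the polar of $G^{-1/2}C$ consists of the vectors $y$ such that, for some $\tau\ge0$,
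\[
 y_S=\tau\sqrt t\operatorname{sign}(x^\star_S),\qquad\|y_{S^c}\|_\infty\le\tau.
\]
The expected squared distance from $g$ to this cone is $\Delta(t)$, and it equals $\delta_G(C)$.

For $G=\operatorname{diag}(\gamma_i)$, Ky \cite[Section 4.3]{ky} shows that exchanging the minimum over $\tau$ with the expectation increases the value by at most $2(\Tr G/\sum_{i\in S}\gamma_i)^{1/2}$. This is \eqref{eq:ky}, and the limit follows from it.
\end{proof}

\begin{remark}[The two-level profiles]
Take $d=256$ and $k=\kappa=16$. The extremal diagonal matrices are the ``high-support'' and ``low-support'' profiles of \cite[Table 1]{ky}. The values reported there are $U(16)\approx178.0$, $U(1)\approx61.1$ and $U(1/16)\approx22.4$. By \eqref{eq:ky}, the largest statistical dimension over all matrices of condition number at most $16$ lies between about $175.2$ and $178.0$. The upper bound in \eqref{eq:alw} is about $244$.
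\end{remark}

\begin{remark}[Role of correlations]
Among diagonal matrices, the $\ell_1$ case of Corollary~\ref{cor:axial} follows from an inclusion of cones, after a rotation of $\R^S$. That argument does not extend to correlated designs, because a general linear contraction does not map the $\ell_1$ ball into itself. Theorem~\ref{thm:comparison} takes the place of the missing inclusion.
\end{remark}

\begin{thebibliography}{99}

\bibitem{adm} S. Alesker, S. Dar and V. Milman. A remarkable measure preserving diffeomorphism between two convex bodies in $\R^n$. \emph{Geom. Dedicata} 74, 1999.

\bibitem{almt} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3, 2014.

\bibitem{alw} D. Amelunxen, M. Lotz and J. Walvin. Effective condition number bounds for convex regularization. arXiv:1707.01775.

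\bibitem{anderson} T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 1955.

\bibitem{cmw} M. Celentano, A. Montanari and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.} 51, 2023.

\bibitem{colesanti} A. Colesanti. From the Brunn--Minkowski inequality to a class of Poincar\'e-type inequalities. \emph{Commun. Contemp. Math.} 10, 2008.

\bibitem{fmw} H. Fu, Y. Ma and S. Wang. Log-concavity of conic intrinsic volumes. arXiv:2607.17278, 2026.

\bibitem{gnp} L. Goldstein, I. Nourdin and G. Peccati. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. \emph{Ann. Appl. Probab.} 27, 2017.

\bibitem{gkz} F. G\"otze, Z. Kabluchko and D. Zaporozhets. Grassmann angles and absorption probabilities of Gaussian convex hulls. arXiv:1911.04184.

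\bibitem{gromov} M. Gromov. Convex sets and K\"ahler manifolds. In \emph{Advances in Differential Geometry and Topology}. World Scientific, 1990.

\bibitem{kabluchko} Z. Kabluchko. Central limit theorems for conic intrinsic volumes and Wiener chaos analysis of convex cones. arXiv:2611.39126, 2026.

\bibitem{kg} R. Kueng and D. Gross. RIPless compressed sensing from anisotropic measurements. \emph{Linear Algebra Appl.} 441, 2014.

\bibitem{ky} V. K. Ky. Fisher widths: local learning geometry and anisotropic recovery. arXiv:2607.20578, 2026.

\bibitem{pp} G. Paouris and P. Pivovarov. Intrinsic volumes and linear contractions. \emph{Proc. Amer. Math. Soc.} 141, 2013.

\bibitem{rz} M. Rudelson and S. Zhou. Reconstruction from anisotropic random measurements. \emph{IEEE Trans. Inform. Theory} 59, 2013.

\bibitem{schneider} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd edition. Cambridge University Press, 2014.

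\bibitem{schneidercones} R. Schneider. \emph{Convex Cones: Geometry and Probability}. Springer, 2022.

\bibitem{svh} Y. Shenfeld and R. van Handel. Mixed volumes and the Bochner method. \emph{Proc. Amer. Math. Soc.} 147, 2019.

\bibitem{tk} A. Takemura and S. Kuriki. Weights of $\bar\chi^2$ distribution for smooth or piecewise smooth cone alternatives. \emph{Ann. Statist.} 25, 1997.

\end{thebibliography}

\end{document}
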